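\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\bW}{\mathbf W}\newcommand{\bI}{\mathbf I}\newcommand{\bP}{\mathbf P}
\newcommand{\bnu}{\bm\nu}\newcommand{\bxi}{\bm\xi}
\newcommand{\calC}{\mathcal C}\newcommand{\calL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of Convexity in Direction-of-Arrival Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
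LASSO selects the number of sources and estimates their directions in one convex program, but its penalty biases the directions. We ask whether another convex program can do better. We consider one snapshot from a uniform linear array of $m$ sensors in white Gaussian noise, any fixed weighted least squares criterion, and any fixed convex penalty scaled by the noise level. In the high SNR limit, the false alarm probability must be at most $\alpha\le1/4$ for all signals with at most $n$ sources that are at least $\kappa$ beamwidths apart, whatever their amplitudes. Here $n\ge2$, $\kappa$ exceeds an absolute constant, and $20n\kappa\le m$. We study the worst-case mean squared deviation of a direction estimate from maximum likelihood, in units of the Cram\'er--Rao bound. For fixed $\kappa$, it is at least of order $\log(n/\alpha)$ for every such program, while a tapered LASSO achieves order $\log(m/\alpha)$. Without weighting, it grows at least exponentially in $n$ for fixed $\kappa$, already on a signal with two sources. Once $\kappa$ exceeds a constant times $\log n$, the least deviation without weighting is of order $(\log n)^2\log(m/\alpha)/\kappa^2$, provided that $n\kappa$ is at least a fixed power of $m$. The ordinary LASSO attains this order.
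\end{abstract}

\section{Introduction}

Sparsity-based methods have become a standard alternative to Maximum Likelihood (ML) in frequency and Direction-of-Arrival (DOA) estimation. The continuous LASSO, also called atomic norm denoising or Beurling LASSO, needs neither an initial point nor the model order. Panahi and Viberg \cite{PV} compared it with ML at high Signal-to-Noise Ratio (SNR). They found that, in the absence of false alarms, its DOA error is the ML error plus a bias proportional to the regularization parameter. A small Probability of False Alarm (PFA) requires a large parameter. Hence there is a trade-off between the PFA and the distance to the Cram\'er--Rao Bound (CRB). They also noted that LASSO is insensitive to the dynamic range of the sources. It is natural to ask whether this trade-off is a weakness of the $\ell_1$ penalty, or whether every convex method with the same robustness must accept it.

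Later work has made the analysis of LASSO itself much more precise. Separated sources are recovered exactly without noise \cite{CFG}, and are denoised at nearly the minimax rate \cite{TBR}. The correct order is returned at high SNR under a non-degeneracy condition \cite{DP}. Resolution limits are studied in \cite{DD,DC}. The result closest to ours is due to Li and Tang \cite{LT}. They show that, at a constant separation and under conditions on the SNR and the dynamic range, LASSO returns the correct order with squared errors within a factor $O(\log m)$ of the CRB. Their proof replaces least squares by a tapered criterion, which they regard as a technical device. All these results concern the $\ell_1$ penalty.

General convex penalties have mainly been studied in linear regression. Irrepresentability conditions decide whether a given penalty selects a given model \cite{ZY,LST}, and nonconvex penalties can avoid them \cite{LW}. Bellec \cite{Bellec} showed that a seminorm penalty must be strong enough to suppress the noise, and that this strength reappears as a bias on large signals. The same tension underlies our proofs. Lower bounds over large classes of convex penalties are known for the estimation error under random designs \cite{CM,TYR}, and optimal penalties for noiseless recovery are considered in \cite{TGV}. These works do not address the nonlinear parameters of a fixed array. The distinction matters, because a penalty can shrink the amplitudes without moving the directions.

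We bound the DOA error of all convex penalties at once, for a Uniform Linear Array (ULA) with $m$ sensors and one snapshot. As in \cite{PV}, the noise level tends to zero. The penalty is fixed and scaled by the noise level. We require a PFA of at most $\alpha$ for up to $n$ sources with separation $\kappa$ and arbitrary amplitudes. The \emph{excess error} is the worst-case mean squared deviation from ML, divided by the CRB. In the parameter range \eqref{eq:standing} below, our findings are the following.
\begin{itemize}
\item For fixed $\kappa$, every weighting and every convex penalty have excess error at least of order $\log(n/\alpha)$. A tapered LASSO has the optimal order when $n$ is at least a fixed power of $m$.
\item With the unweighted criterion, every convex penalty has excess error at least $\exp(ne^{-C\kappa})$, provided that $n\ge e^{C\kappa}$. Thus no choice of convex penalty can replace the taper.
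\item With the unweighted criterion and $\kappa\ge C\log n$, the ordinary LASSO has the optimal order among all convex penalties when $n\kappa$ is at least a fixed power of $m$.
\end{itemize}
The lower bounds are the contribution. The upper bounds follow the certificate method of \cite{CFG,DP,LT}, and are included to show sharpness.

\section{Mathematical Modeling}

\subsection{The Sensor Array}

We index the sensors by $l=-(m-1)/2,\ldots,(m-1)/2$ and use the manifold
\[
\ba(t)=m^{-1/2}\big(e^{2\pi ilt/m}\big)_l .
\]
The electrical angle is $2\pi t/m$, so $t$ is measured in beamwidths. Distances between directions are taken modulo $m$. We regard $\mathbb C^m$ as a real space with $\ip\bu\bv=\Re(\bu^H\bv)$, and write $\bP_V$ for the orthogonal projector onto $V$. The $r$th derivative of $\ba$ has norm at most $\pi^r$, and
\[
\ba^H(s)\ba(s+t)=D(t)=\frac{\sin\pi t}{\psi(t)},\qquad \psi(t)=m\sin\frac{\pi t}{m}.
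\]
The observation is
\begin{equation}
\by=\bx+\sigma\bw,\qquad \bx=\sum_{j=1}^k s_j\ba(t_j),
\end{equation}
where the real and imaginary parts of the entries of $\bw$ are independent standard normal variables. Let $\calC$ be the class of signals with $1\le k\le n$, arbitrary nonzero complex $s_j$, and directions at least $\kappa$ apart. Throughout the paper,
\begin{equation}\label{eq:standing}
n\ge2,\qquad \kappa\ge\kappa_0,\qquad 20n\kappa\le m,\qquad 0<\alpha\le\tfrac14,
\end{equation}
where $\kappa_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. The upper $\alpha$-quantile of the standard normal law is $z_\alpha$, and $z_\alpha^2\ge c\log(1/\alpha)$.

\subsection{Convex Estimators}

A \emph{convex estimator} is given by a positive definite matrix $\bW$ and a convex function $f:\mathbb C^m\to\mathbb R$ through
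\begin{equation}\label{eq:est}
\hx=\arg\min_{\bu}\ \tfrac12\ip{\by-\bu}{\bW(\by-\bu)}+\sigma f(\bu).
\end{equation}
Both may depend on $m,n,\kappa,\alpha$, but not on $\sigma$ or the data. We assume no symmetry, homogeneity or computability of $f$. A finite nonnegative convex penalty on atomic decompositions is covered by letting $f(\bu)$ be its infimum over the decompositions of $\bu$.

The ordinary LASSO has $\bW=\bI$ and $f(\bu)=\lambda\inf\{\sum|s_j|:\bu=\sum s_j\ba(t_j)\}$. The \emph{tapered LASSO} has the same $f$ and the Hann weighting $\bW_H=\operatorname{diag}(2\cos^2(\pi l/m))$.

\subsection{Performance Measures}

Let NFA (no false alarm) be the event that $\hx$ is a combination of at most $k$ vectors of the manifold, where $k$ is the true order. This decomposition is unique, since $2k\le m$. On NFA, let $\hat t_j$ be the estimated direction nearest to $t_j$, with $\hat t_j=t_j+m/2$ if $\hx=0$.

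\begin{definition}
A convex estimator is \emph{admissible} if $\liminf_{\sigma\to0}\Pr(\mathrm{NFA})\ge1-\alpha$ for every $\bx\in\calC$.
\end{definition}

Put $\gamma_j=s_j/|s_j|$. The tangent space $T_{\bx}$ of the model has the real basis
\begin{equation}\label{eq:basis}
\gamma_j\ba(t_j),\quad i\gamma_j\ba(t_j),\quad \gamma_j\ba'(t_j),\qquad j=1,\ldots,k.
\end{equation}
For $\be\in T_{\bx}$, let $\pi_j(\be)$ be its coefficient on $\gamma_j\ba'(t_j)$. Define $\bb_j,\bc_j\in T_{\bx}$ and $\bg_j=\bW\bc_j$ by
\[
\ip{\bb_j}{\be}=\ip{\bg_j}{\be}=\pi_j(\be)\qquad(\be\in T_{\bx}).
\]
The linearized ML estimate is $t_j^{\rm ML}=t_j+\sigma\ip{\bb_j}{\bw}/|s_j|$. Its variance is $\mathrm{CRB}_j=\sigma^2\|\bb_j\|^2/|s_j|^2$.

\begin{definition}
The \emph{excess error} of an admissible estimator is
\[
\calL=\sup_{\bx\in\calC}\max_j\calL_j(\bx),\qquad
\calL_j(\bx)=\limsup_{\sigma\to0}\frac{\mathbb E[(\hat t_j-t_j^{\rm ML})^2\mid\mathrm{NFA}]}{\mathrm{CRB}_j}.
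\]
\end{definition}

The conditioning on NFA follows \cite{PV}. Replacing $t_j^{\rm ML}$ by $t_j$ changes $\sqrt{\calL_j}$ by at most $(1-\alpha)^{-1/2}$. A large excess error is therefore essentially the ratio of the mean squared error to the CRB.

\section{Convex Estimators at High SNR}

\subsection{First Order Linearization}

Let $h_{\bx}(\bnu)=\max\{\ip\bv\bnu:\bv\in\partial f(\bx)\}$. We call $\bx$ \emph{regular} if all elements of $\partial f(\bx)$ have the same projection onto $T_{\bx}$. This holds wherever $f$ is differentiable as a function of the amplitudes and directions, because $f-\ip\bv\cdot$ is minimal at $\bx$. That function is locally Lipschitz. By Rademacher's theorem, regular signals are dense in the parameter space of each order.

\begin{lemma}\label{lem:lin}
Consider an admissible estimator and $\bx\in\calC$.

{\bf a)} With probability at least $1-\alpha$, we have $\ip{\bW\bnu}{\bw}\le h_{\bx}(\bnu)$ for all $\bnu$ with $\bW\bnu\perp T_{\bx}$.

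{\bf b)} If $\bW=\bI$, then $\calL_j(\bx)\|\bb_j\|^2\ge\min_{\bv\in\partial f(\bx)}\ip{\bv}{\bb_j}^2$, with equality if $\bx$ is regular.

{\bf c)} If $\bx$ is regular and $\bv\in\partial f(\bx)$, then $\calL_j(\bx)\|\bb_j\|^2$ is within absolute constant factors of $\|\bg_j-\bb_j\|^2+\ip{\bv}{\bc_j}^2$.
\end{lemma}

\begin{proof}
Optimality in \eqref{eq:est} means that $\bv_\sigma=\bW(\by-\hx)/\sigma\in\partial f(\hx)$. Monotonicity of $\partial f$ gives $\|\hx-\bx\|\le A\sigma(1+\|\bw\|)$, where $A$ depends only on $\bx,\bW,f$. For fixed $\bw$, the vectors $\bv_\sigma$ are thus bounded, and their cluster points lie in $\partial f(\bx)$.

On NFA, the vector $\hx$ is annihilated by a monic filter of degree $k$ with roots on the unit circle. As $\hx\to\bx$, any limit of these filters annihilates $\bx$. Since $m\ge2k$, its roots are the points $e^{2\pi it_j/m}$. Hence the parameters of $\hx$ converge to those of $\bx$, near which the parametrization is an immersion. Along any sequence $\sigma\to0$ on which NFA holds and $\bv_\sigma\to\bv$, we obtain $(\hx-\bx)/\sigma\to\be=\bw-\bW^{-1}\bv\in T_{\bx}$ and $|s_j|(\hat t_j-t_j)/\sigma\to\pi_j(\be)$. Therefore
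\begin{equation}\label{eq:lin}
|s_j|(\hat t_j-t_j^{\rm ML})/\sigma\to\ip{\bg_j-\bb_j}{\bw}-\ip{\bv}{\bc_j}.
\end{equation}
Moreover, $\ip{\bW\bnu}{\bw}=\ip\bv\bnu$ whenever $\bW\bnu\perp T_{\bx}$. Along a fixed sequence $\sigma\to0$, NFA occurs infinitely often with probability at least $1-\alpha$. This proves a).

On NFA, $|\hat t_j-t_j|$ is at most a constant, depending on $\bx$, times $\|\hx-\bx\|$. Dominated convergence thus applies to \eqref{eq:lin}, which gives b). For c), the right side of \eqref{eq:lin} is a Gaussian variable $Y$, possibly constant. Any event of probability at least $1/2$ gives it a conditional second moment between $c\,\mathbb EY^2$ and $2\,\mathbb EY^2$.
\end{proof}

\subsection{Adding a Weak Source}

Part a) says that $\partial f(\bx)$ must be wide in the directions that leave the model. The following standard fact (cf.\ \cite[Sec.~24]{Rock}) turns this width into a bias at the next order.

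\begin{lemma}\label{lem:face}
Let $\bx_\rho=\bx+\rho\bnu+O(\rho^2)$ and $\bv_\rho\in\partial f(\bx_\rho)$. As $\rho\downarrow0$, the vectors $\bv_\rho$ are bounded, and every cluster point $\bv$ satisfies $\bv\in\partial f(\bx)$ and $\ip\bv\bnu=h_{\bx}(\bnu)$.
\end{lemma}

\begin{proof}
The map $\partial f$ is locally bounded and has a closed graph. For any $\bv_0\in\partial f(\bx)$, divide $\ip{\bv_\rho-\bv_0}{\bx_\rho-\bx}\ge0$ by $\rho$ and take the limit.
\end{proof}

We apply this with $\bnu\in s\ba(t)+T_{\bx}$, $s\ne0$. Then $\bx_\rho$ can be obtained by adding a source of amplitude $\rho s$ at $t$ and moving the other parameters by $O(\rho)$.

\section{Statistical Results}

\subsection{Arbitrary Weighting}

\begin{theorem}\label{thm:log}
Assume \eqref{eq:standing}.

{\bf a)} Every admissible convex estimator satisfies $\calL\ge e^{-C\kappa}\log(n/\alpha)$.

{\bf b)} For a suitable absolute constant $C_*$, the tapered LASSO with $\lambda=C_*\sqrt{\log(m/\alpha)}$ is admissible and satisfies $\calL\le C\log(m/\alpha)$.
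\end{theorem}
\begin{proof}See Appendices \ref{app:log} and \ref{app:upper}.\end{proof}

For fixed $\kappa$ and $n$ at least a fixed power of $m$, the best trade-off between error and PFA is thus $\calL\asymp\log(m/\alpha)$. The lower bound concerns the mean squared error of a single source. It is not the logarithm that comes from the largest of $n$ random errors, which ML also incurs.

\subsection{Least Squares with Moderate Separation}

The choice $\bW=\bI$ gives the penalized likelihood, and is the one analyzed in \cite{PV}. Here the loss is far larger.

\begin{theorem}\label{thm:exp}
There is an absolute constant $C$ with the following property. Assume \eqref{eq:standing} and $n\ge e^{C\kappa}$. For every admissible convex estimator with $\bW=\bI$, some signal $\bx\in\calC$ with two sources satisfies
\[
\calL_1(\bx)\ge\log(1/\alpha)\,\exp\big(ne^{-C\kappa}\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:exp}.\end{proof}

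The bound is exponential in $n$ for fixed $\kappa$, and exceeds $e^{\sqrt n}$ for $\kappa\le(\log n)/(2C)$. The mechanism is as follows. The sidelobes of $D$ decay like $1/t$. Hence $e^{O(\kappa)}$ suitably placed sources leave a residual, at a chosen direction, that is twice their own shrinkage. To avoid a false alarm there, the penalty must be twice as strong in that direction. Convexity passes this requirement down to the signal without those sources, and the argument can then be repeated.

\subsection{Least Squares with Large Separation}

\begin{theorem}\label{thm:wide}
There is an absolute constant $C_0$ such that the following holds under \eqref{eq:standing} and $\kappa\ge C_0\log n$.

{\bf a)} Every admissible convex estimator with $\bW=\bI$ satisfies
\[
\calL\ge c\,\kappa^{-2}(\log n)^2\log(n\kappa/\alpha).
\]

{\bf b)} The ordinary LASSO with $\lambda=C_*\sqrt{\log(m/\alpha)}$ is admissible and satisfies
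\[
\calL\le C\,\kappa^{-2}(\log n)^2\log(m/\alpha).
\]
\end{theorem}
\begin{proof}See Appendices \ref{app:wide} and \ref{app:upper}.\end{proof}

Let $\alpha$ be fixed and $n$ be at least a fixed power of $m$. The convex penalized likelihood then has two transitions. Its least excess error falls from stretched exponential to logarithmic at $\kappa\asymp\log n$. Beyond that point, it tends to zero exactly when $\kappa/(\log n)^{3/2}\to\infty$.

\section{Concluding Remarks}

The trade-off observed in \cite{PV} is a consequence of convexity. In the ranges where our bounds match, no convex penalty improves on the $\ell_1$ penalty by more than a constant factor. The weighting matters much more: at a fixed separation, a taper reduces an exponential loss to a logarithmic one.

The lower bounds are worst-case statements at high SNR, and they use sources of very different strengths. They do not cover a prescribed bound on the dynamic range, data-dependent penalties or regularization parameters, or thresholding and refitting after the convex program. The constants are not optimized, and the one in Theorem \ref{thm:exp} is very large. We have not shown that the exponential rate in that theorem is attained. It is possible that no penalty is admissible at all in that range.

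\appendices

\section{Auxiliary Estimates}

The kernel of the Hann weighting is
\[
D_H(t)=\ba^H(s)\bW_H\ba(s+t)=\sin(\pi t)\Big(\frac1{\psi(t)}-\frac1{2\psi(t+1)}-\frac1{2\psi(t-1)}\Big).
\]
The bracket is a second difference of $1/\psi$. Thus, for $2\le|t|\le m/2$ and $0\le r\le4$,
\begin{equation}\label{eq:decay}
|D^{(r)}(t)|\le C|t|^{-1},\qquad |D_H^{(r)}(t)|\le C|t|^{-3}.
\end{equation}
For $0<t\le m/2$ we also have $2t\le\psi(t)\le\pi t$ and $|\psi'/\psi|\le1/t$.

Since $D_H(0)=1$, $D_H'(0)=0$ and $-D_H''(0)\ge c$, the $\bW_H$-Gram matrix of the vectors $\ba(t_j),\ba'(t_j)$ is diagonally dominant for $\kappa_0$-separated directions. As $\bW_H\preceq2\bI$, we obtain the Ingham-type inequality (cf.\ \cite{Ingham})
\begin{equation}\label{eq:riesz}
\Big\|\sum_j\big(p_j\ba(t_j)+q_j\ba'(t_j)\big)\Big\|^2\ge c\sum_j\big(|p_j|^2+|q_j|^2\big).
\end{equation}
In particular, $1/\pi\le\|\bb_j\|\le C$ on $\calC$.

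\begin{lemma}\label{lem:gauss}
Let $\bq_1,\ldots,\bq_M$ have norms and mutual distances at least $1/10$. If $\Pr(\max_j\ip{\bq_j}{\bw}\le h)\ge1-\alpha$, then $h\ge c\sqrt{\log(M/\alpha)}$.
\end{lemma}

\begin{proof}
Considering one vector gives $h\ge z_\alpha\max_j\|\bq_j\|$. By Sudakov's inequality, the mean of the maximum is at least $c\sqrt{\log M}$. By Gaussian concentration, it exceeds the median by at most $C\max_j\|\bq_j\|$; see \cite[Ch.~3]{LeT} for both facts. The median is at most $h$, so $\sqrt{\log M}\le Ch$.
\end{proof}

\section{Proof of Theorem \ref{thm:log}a}\label{app:log}

Assume that $B=\sqrt{\calL}$ is finite. By Lemma \ref{lem:lin}c, every regular signal in $\calC$ satisfies
\begin{equation}\label{eq:reg}
\|\bg_j\|\le C(1+B),\qquad |\ip\bv{\bc_j}|\le CB\quad(\bv\in\partial f(\bx)).
\end{equation}
Fix a regular $\bx$ with $n-1$ sources and $|t_j-4\kappa j|<1/2$. Let $U$ be the set of directions at distance more than $\kappa$ from all $t_j$. Every direction is within $3\kappa$ of the center of an interval of length $\kappa$ contained in $U$.

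\emph{Step 1: each DOA estimate is sensitive to some direction in $U$.}
Let $G_j(t)=\ba^H(t)\bg_j$ and $p(t)=G_j(t)D(t-t_j)$. We have $G_j(t_j)=0$ and $|p'(t_j)|\ge1$. Bernstein's inequality gives $\|p^{(q)}\|_\infty\le(2\pi)^q\|p\|_\infty$, and hence $\|p\|_\infty\ge1/(2\pi)$.

We use a simple form of the Logvinenko--Sereda argument (cf.\ \cite{Kov}). Let $t_*$ maximize $|p|$, and take an interval $I\subset U$ as above. The Taylor polynomial $P$ of degree $q-1$ at $t_*$ satisfies $|p-P|\le\|p\|_\infty(8\pi\kappa)^q/q!$ on $I$. Chebyshev's bound on the growth of polynomials gives $|P(t_*)|\le12^q\max_I|P|$. Choose $q=\lceil C\kappa\rceil$ so that $(96\pi\kappa)^q/q!\le1/2$. We find $r_j\in U$ with
\[
|p(r_j)|\ge\delta\|p\|_\infty,\qquad \delta=\tfrac12\,12^{-q}\ge e^{-C\kappa}.
\]
Put $u=r_j-t_j\in[-m/2,m/2]$. Since $|D(u)|\le\min(1,1/(2|u|))$, we get $|G_j(r_j)|\ge\delta/(2\pi)$ and
\begin{equation}\label{eq:near}
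|r_j-t_j|\le\pi\|\bg_j\|/\delta\le C(1+B)/\delta .
\end{equation}
The function $p$ vanishes on $t_j+\mathbb Z$, so $u$ is at least $\delta/(2\pi)$ away from $\mathbb Z$. Hence $|D'(u)/D(u)|\le C/\delta$. Also $|p'(r_j)/p(r_j)|\le2\pi/\delta$. It follows that
\begin{equation}\label{eq:sens}
1+|G_j'(r_j)|\le(C/\delta)|G_j(r_j)|.
\end{equation}

\emph{Step 2: adding a source at $r_j$.}
The vectors $\bnu\in T_{\bx}+\mathbb C\ba(r_j)$ with $\bW\bnu\perp T_{\bx}$ form a real plane. The map $\bnu\mapsto\ba^H(r_j)\bW\bnu$ is injective on this plane, since its vanishing implies $\ip{\bW\bnu}{\bnu}=0$. Choose $\bnu$ in the plane so that $Q(t)=\ba^H(t)\bW\bnu$ satisfies $Q(r_j)=G_j(r_j)$. Then $\bnu\in s\ba(r_j)+T_{\bx}$ with $s\ne0$. Put $\gamma=s/|s|$.

Take signals $\bx_\rho\in\calC$ as described after Lemma \ref{lem:face}. Perturb their parameters by $O(\rho^2)$ to make them regular. Their vectors $\bc$ for source $j$ and for the new source have limits $\tilde\bc_j$ and $\tilde\bc_{\rm new}$. Testing against the enlarged basis \eqref{eq:basis} shows that
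\[
\bc_j-\bnu=\tilde\bc_j+\vartheta\,\tilde\bc_{\rm new},\qquad \vartheta=\ip{\bg_j-\bW\bnu}{\gamma\ba'(r_j)}.
\]
Take the inner product with a cluster point $\bv$ from Lemma \ref{lem:face}, and use \eqref{eq:reg} at $\bx$ and at $\bx_\rho$. Together with \eqref{eq:sens}, this gives
\[
h_{\bx}(\bnu)\le CB(2+|\vartheta|)\le(CB/\delta)\big(|Q(r_j)|+|Q'(r_j)|\big).
\]
Set $\bq_j=\bW\bnu/(|Q(r_j)|+|Q'(r_j)|)$ and $Q_j(t)=\ba^H(t)\bq_j$. By Lemma \ref{lem:lin}a,
\begin{equation}\label{eq:tests}
\Pr\Big(\max_j\ip{\bq_j}{\bw}\le CB/\delta\Big)\ge1-\alpha,\qquad |Q_j(r_j)|+|Q_j'(r_j)|=1.
\end{equation}
In particular, $1/(1+\pi)\le\|\bq_j\|\le CB/\delta$.

\emph{Step 3: many of the $\bq_j$ are far apart.}
If $\|\bq_l-\bq_j\|<1/10$, then $|Q_j(r_l)|+|Q_j'(r_l)|\ge1/2$. Divide $[0,m]$ into unit intervals. On each of them, the maximum of $(|Q_j|+|Q_j'|)^2$ is at most $C$ times the integral of $|Q_j|^2+|Q_j'|^2+|Q_j''|^2$. By Parseval's identity, the level $1/2$ is reached on at most $C\|\bq_j\|^2$ intervals. By \eqref{eq:near}, each interval contains $r_l$ for at most $C(1+B)/\delta$ indices $l$. A greedy selection therefore gives a $1/10$-separated subfamily of size
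\[
M\ge cn\big(\delta/(1+B)\big)^3 .
\]
Lemma \ref{lem:gauss} and \eqref{eq:tests} give $\log(M/\alpha)\le C(B/\delta)^2$. Since $B/\delta\ge c$, we conclude that
\[
\log(n/\alpha)\le C(B/\delta)^2+C\kappa+3B\le C\kappa(B/\delta)^2 .
\]
This proves the claim.\qed

\section{Nested Subdifferentials}\label{app:states}

In Appendices \ref{app:states}--\ref{app:wide}, the estimator is admissible and $\bW=\bI$. All directions lie in a real interval of length $m/2$. The symbol $\eta\le1/\kappa_0$ denotes a sufficiently small absolute constant. Constants in $O(\eta)$ do not depend on it.

We only need real amplitudes. Let $E=\{\bv:v_{-l}=\bar v_l\}$. This real subspace contains $\ba(t)$ and $\ba'(t)$, and is orthogonal to $iE$. For a finite separated set $S$, define
\[
T_S=\operatorname{span}_{\mathbb R}\{\ba(t),\ba'(t):t\in S\},\qquad N_S=E\ominus T_S,\qquad
\bnu_S(t)=\frac{\bP_{N_S}\ba(t)}{\|\bP_{N_S}\ba(t)\|}.
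\]
If $\bx$ has support $S$ and real amplitudes, then $T_S\subset T_{\bx}$, $N_S\perp T_{\bx}$ and $\bb_j\in T_S$. Put
\[
K_S(s,t)=\ip{\bP_{N_S}\ba(s)}{\ba(t)},\qquad e_S(t)=\sum_{t'\in S}|t-t'|^{-2}.
\]
By \eqref{eq:decay} and \eqref{eq:riesz}, at distance at least $2$ from a $\kappa_0$-separated $S$,
\begin{equation}\label{eq:proj}
\|\bP_{T_S}\ba^{(r)}(t)\|^2\le Ce_S(t),\qquad r=0,1,2.
\end{equation}

A \emph{state} is a pair $(S,F)$ that is a limit of pairs $(S_i,\bP_E\partial f(\bx_i))$. Here $\bx_i\in\calC$ has support $S_i$ of size $|S|$ and real amplitudes with $\sum_j|s_j|<2$, and the sets converge in the Hausdorff metric. Write $h_F(\bnu)=\max_{\bv\in F}\ip\bv\bnu$. The events in Lemma \ref{lem:lin}a for the signals $\bx_i$ occur infinitely often with probability at least $1-\alpha$. Hence every state satisfies
\begin{equation}\label{eq:state}
\Pr\big(\ip\bnu\bw\le h_F(\bnu)\ \text{for all }\bnu\in N_S\big)\ge1-\alpha .
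\end{equation}
In particular, $h_F(\bnu)\ge z_\alpha\|\bnu\|$ on $N_S$.

\begin{lemma}\label{lem:ext}
Let $(S,F)$ be a state with $|S|<n$. Let the points of $S\cup\{t\}$, $t\notin S$, be more than $\kappa$ apart, and let $\bnu=\pm\bnu_S(t)$. Then there is a state $(S\cup\{t\},F')$ with $F'\subset F$ and $\ip\bv\bnu=h_F(\bnu)$ for all $\bv\in F'$.
\end{lemma}

\begin{proof}
Let $F_i=\bP_E\partial f(\bx_i)$ and $\bnu_i=\pm\bnu_{S_i}(t)$. Apply Lemma \ref{lem:face} to $\bx_i$ and $\bnu_i$. For sufficiently small $\rho=\rho_i$, every projected subgradient $\bv$ at the enlarged signal is within $1/i$ of $F_i$ and satisfies $\ip\bv{\bnu_i}\ge h_{F_i}(\bnu_i)-1/i$. We may also keep its support within $1/i$ of $S_i\cup\{t\}$ and its amplitude sum below $2$. These sets of projected subgradients are compact, convex and uniformly bounded. A convergent subsequence gives $F'$.
\end{proof}

We call this the \emph{extension along} $\bnu$. All our constructions start from the state $(\{\theta\},\bP_E\partial f(\ba(\theta)))$, where $t\mapsto f(\ba(t))$ is differentiable at $\theta$. For $S\ni\theta$, let $\bb_S$ be the vector $\bb_j$ of a positive source at $\theta$. Since $\bb_{\{\theta\}}$ is a multiple of $\ba'(\theta)$, the value $\ip\bv{\bb_{\{\theta\}}}$ is constant on the initial state. Fix a sign $\varsigma_0$ that makes it nonnegative, and define
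\[
\beta(S,F)=\min_{\bv\in F}\varsigma_0\ip\bv{\bb_S}.
\]
Initially $\beta\ge0$. By Lemma \ref{lem:lin}b, a state with $\beta>0$ yields a signal in $\calC$ with $|S|$ sources and
\begin{equation}\label{eq:beta}
\calL_1(\bx)\ge c\,\beta(S,F)^2 .
\end{equation}

\begin{lemma}\label{lem:bias}
Let $\theta\in S$, and let $I$ be a closed interval of length $3$ to the right of $\theta$, disjoint from $S$. Suppose that $\sum_{t'\in S\setminus\{t\}}|t-t'|^{-1}\le\eta$ for all $t\in S\cup I$. Then there are $t\in I$ and $\bnu=\pm\bnu_S(t)$ such that any extension of a state $(S,F)$ along $\bnu$ satisfies
\[
\beta(S\cup\{t\},F')\ge\beta(S,F)+c\,h_F(\bnu)/|t-\theta| .
\]
\end{lemma}

\begin{proof}
Write $S=\{t_1=\theta,t_2,\ldots\}$ and $\mu=\|\ba'\|^2\in[1,\pi^2]$. The basis $\ba(t_j),\ba'(t_j)/\sqrt\mu$ has Gram matrix $\bI+\mathbf Q$. The $2\times2$ blocks of $\mathbf Q$ satisfy $\mathbf Q_{jj}=0$ and $\|\mathbf Q_{jl}\|\le C_1/|t_j-t_l|$. Use the weights $p_1=1$ and $p_j=4C_1/|t_j-\theta|$, and the inequality
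\begin{equation}\label{eq:tri}
\frac{|t-\theta|}{|t-t_l|\,|t_l-\theta|}\le\frac1{|t-t_l|}+\frac1{|t_l-\theta|}.
\end{equation}
The weighted row sum $p_j^{-1}\sum_l\|\mathbf Q_{jl}\|p_l$ is $O(\eta^2)$ for $j=1$, and at most $1/4+O(\eta)$ otherwise. By the Neumann series, the coefficients of $\bb_S-\ba'(\theta)/\mu$ are $O(\eta^2)$ at $\theta$ and $O(1/|t_j-\theta|)$ at the other points. Using \eqref{eq:tri} again, we get for $t\in I$
\[
\ip{\bb_S}{\ba(t)}=-D'(t-\theta)/\mu+O(\eta/|t-\theta|).
\]
The interval $I$ contains three consecutive points of $\theta+\mathbb Z$. At these points $D'(t-\theta)$ alternates in sign and has modulus at least $1/|t-\theta|$. Hence $\omega(t)=\ip{\bb_S}{\ba(t)}/\sqrt{K_S(t,t)}$ has a critical point $t\in I$ with $|\omega(t)|\ge c/|t-\theta|$.

The inner products of $\bnu_S(t)$ with $\ba(t)$ and $\ba'(t)$ are $\sqrt{K_S(t,t)}$ and its derivative. Thus $\bb_S-\omega(t)\bnu_S(t)$ is orthogonal to both vectors, and so equals $\bb_{S\cup\{t\}}$. Take $\bnu=-\varsigma_0\operatorname{sign}(\omega(t))\,\bnu_S(t)$.
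\end{proof}

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

The sources already present alter the sidelobes of $K_S$. We first show that they can be placed so that the sidelobes keep their size.

\subsection{Sidelobes of the Projected Kernel}

The \emph{envelope} of a real function $\phi$ is $\Phi(t)=e^{-i\pi t}(\phi'(t)/\pi+i\phi(t))$. Thus $\phi=\Im(e^{i\pi t}\Phi)$.

\begin{lemma}\label{lem:env}
Let $S$ be $\kappa_0$-separated, and let $I$ be an interval at distance at least $\kappa_0$ from $S$ with $H=\int_Ie_S\le1$. For any $s$, the envelope of $\phi(t)=\psi(t-s)K_S(s,t)$ satisfies $\Phi(t')=\Phi(t)(1+O(H))$ for $t,t'\in I$.
\end{lemma}

\begin{proof}
We start with the Christoffel--Darboux argument (cf.\ \cite{Szego}). Let $\mathcal P_k$ be the real-valued trigonometric polynomials with frequencies $2\pi l/m$, $l=-(k-1)/2,\ldots,(k-1)/2$. Let $\mathcal N_k\subset\mathcal P_k$ consist of those with double zeros on $S$. The map $\bv\mapsto\ip\bv{\ba(\cdot)}$ identifies $N_S$ isometrically with $\mathcal N_m\subset L^2[0,m]$, whose reproducing kernel is $K_S$.

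The function $g(s,\cdot)=\psi(\cdot-s)K_S(s,\cdot)$ lies in $\mathcal N_{m+1}$. It is orthogonal to each $p\in\mathcal N_{m-1}$, because $\psi(\cdot-s)p$ lies in $\mathcal N_m$ and vanishes at $s$. Hence all $g(s,\cdot)$ and $\partial_sg(s,\cdot)$ lie in $\mathcal N_{m+1}\ominus\mathcal N_{m-1}$, which has dimension at most two.

Now
\[
g(s,t)=\sin\pi(t-s)-\psi(t-s)\ip{\bP_{T_S}\ba(s)}{\bP_{T_S}\ba(t)}.
\]
Fix $\tau\in I$. By \eqref{eq:proj}, the value and first two derivatives at $\tau$ of $g(\tau,\cdot)$ and $\partial_sg(\tau,\cdot)$ are $(0,\pi,0)$ and $(-\pi,0,\pi^3)$, up to $O(e_S(\tau))$. Since $e_S(\tau)\le4/\kappa_0^2$ is small, these two functions span the space. Expanding $\phi$ in them gives $|\phi''+\pi^2\phi|\le Ce_S(|\phi|+|\phi'|)$ at $\tau$. As $\Phi'=e^{-i\pi t}(\phi''+\pi^2\phi)/\pi$, we get $|\Phi'|\le Ce_S|\Phi|$. Gr\"onwall's inequality completes the proof.
\end{proof}

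\begin{lemma}\label{lem:probe}
Let $t_0>\max S$ and $0<R_1<\cdots<R_p\le L-3$. Suppose that $S$, $t_0$ and the points $t_0+R_r$ form a $2/\eta$-separated set, that $t_0+2L-\min S\le m/2$, and that
\begin{equation}\label{eq:probe}
\sum_r\frac1{R_r}\le17,\qquad \max_r\sum_{j<r}\frac1{R_r-R_j}\le\eta,\qquad \int_{t_0}^{t_0+2L}e_S\le\eta .
\end{equation}
Then there are $t_r\in[t_0+R_r,t_0+R_r+3]$ with the following property. With $S_r=S\cup\{t_1,\ldots,t_r\}$, the function $c_r(t)=\ip{\ba(t_0)}{\bnu_{S_{r-1}}(t)}$ satisfies $c_r'(t_r)=0$ and $|c_r(t_r)|\ge1/(8R_r)$.
\end{lemma}

\begin{proof}
Let $t_*=t_0+2L$, and let $\Phi_r$ be the envelope of $\phi_r(t)=\psi(t-t_0)K_{S_r}(t_0,t)$. We have $|\Phi_0(t_0)|=K_S(t_0,t_0)$. Hence $|\Phi_0(t_*)|=1+O(\eta)$ by \eqref{eq:proj} and Lemma \ref{lem:env}.

Suppose that $t_1,\ldots,t_{r-1}$ have been chosen and $\Phi_{r-1}(t_*)\ne0$. Write $K=K_{S_{r-1}}$. By \eqref{eq:probe}, the integral of $e_{S_{r-1}}$ over $[t_0+R_r,t_*]$ is at most $3\eta$. So $\Phi_{r-1}=\Phi_{r-1}(t_*)(1+O(\eta))$ on that interval, and $\phi_{r-1}$ has two zeros in $[t_0+R_r,t_0+R_r+3]$. Between them, choose a critical point $t_r$ of
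\[
c_r(t)=\frac{\phi_{r-1}(t)}{\psi(t-t_0)\sqrt{K(t,t)}}.
\]
The denominator has logarithmic derivative $O(\eta)$. Thus $\phi_{r-1}'(t_r)=O(\eta)\phi_{r-1}(t_r)$, and
\begin{equation}\label{eq:peak}
\Phi_{r-1}(t_*)=ie^{-i\pi t_r}\phi_{r-1}(t_r)(1+O(\eta)),\qquad
|c_r(t_r)|\ge\frac{1-O(\eta)}{\pi R_r}\,|\Phi_{r-1}(t_*)|.
\end{equation}

The plane $N_{S_{r-1}}\ominus N_{S_r}$ is spanned by $\bnu_{S_{r-1}}(t_r)$ and its derivative, which are orthogonal. Since $c_r'(t_r)=0$, the vectors $\bxi_r=\bP_{N_{S_r}}\ba(t_0)$ satisfy
\begin{equation}\label{eq:update}
\bxi_r=\bxi_{r-1}-c_r(t_r)\,\bnu_{S_{r-1}}(t_r).
\end{equation}
Equivalently, with $\chi(t)=\psi(t-t_r)K(t_r,t)$ and $\Gamma(t)=\psi(t-t_0)/\psi(t-t_r)$,
\[
\phi_r=\phi_{r-1}-\frac{\phi_{r-1}(t_r)}{\psi(t_r-t_0)K(t_r,t_r)}\,\Gamma\chi .
\]
The envelope of $\chi$ equals $e^{-i\pi t_r}K(t_r,t_r)$ at $t_r$. By Lemma \ref{lem:env}, it has the same value at $t_*$ up to a factor $1+O(\eta)$. Also $0<\Gamma(t_*)\le\pi$ and $\Gamma'(t_*)/\Gamma(t_*)=O(1/L)=O(\eta)$. Using \eqref{eq:peak}, we obtain
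\[
\Phi_r(t_*)=\Phi_{r-1}(t_*)\Big(1+\frac{i\,\Gamma(t_*)}{\psi(t_r-t_0)}(1+O(\eta))\Big).
\]
The leading correction is purely imaginary, so the bracket has real part at least $1-C\eta/R_r$. Since $\sum_r1/R_r\le17$, induction gives $|\Phi_r(t_*)|\ge1-O(\eta)$ for all $r$. The claim follows from \eqref{eq:peak}.
\end{proof}

\subsection{A Recursive Inequality}

A \emph{node} consists of a state $(S,F)$, a direction $t_0>\max S$ and a sign $\varsigma$. Its \emph{margin} is $h_F(\varsigma\bnu_S(t_0))$. By \eqref{eq:state}, every margin is at least $z_\alpha$.

Suppose that Lemma \ref{lem:probe} applies, that $|S|+p\le n$, and that all separations exceed $\kappa$. Put $\varsigma_r=\varsigma\operatorname{sign}c_r(t_r)$ and $F_0=F$. Let $(S_r,F_r)$ extend $(S_{r-1},F_{r-1})$ along $\varsigma_r\bnu_{S_{r-1}}(t_r)$. We call the nodes $(S_{r-1},F_{r-1},t_r,\varsigma_r)$ the \emph{children} of the given node, and denote their margins by $h_r$. From Lemma \ref{lem:ext} and \eqref{eq:update},
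\[
h_{F_{r-1}}(\varsigma\bxi_{r-1})\ge h_{F_r}(\varsigma\bxi_{r-1})=|c_r(t_r)|\,h_r+h_{F_r}(\varsigma\bxi_r).
\]
Sum over $r$, and use $h_{F_p}(\varsigma\bxi_p)\ge0$ and $\|\bxi_0\|\le1$. This gives
\begin{equation}\label{eq:rec}
h_F(\varsigma\bnu_S(t_0))\ge\Big(\frac18\sum_r\frac1{R_r}\Big)\min_rh_r .
\end{equation}

\subsection{Iteration}

Fix a small absolute constant $\epsilon$. We use two patterns of distances $R_r$. The first halves the margin. The second moves $t_0$ far enough away to preserve the last condition in \eqref{eq:probe}.

\emph{Pattern A.} Take $R_r=r(\kappa+\log r)/\epsilon$ for $r\le b$, where $b$ is the first index with $\sum_{r\le b}1/R_r\ge16$. The sum is at most $17$. We have
\[
\sum_{r<b}\frac1{R_r}\ge\epsilon\log\Big(1+\frac{\log b}{\kappa}\Big),\qquad \sum_{r\le b}\frac1{R_r}\le\frac{\epsilon(1+\log b)}{\kappa},
\]
so $\kappa\le\log b\le e^{16/\epsilon}\kappa$. Since $R_r-R_j\ge(r-j)(\kappa+\log r)/\epsilon$, the middle sum in \eqref{eq:probe} is at most $\epsilon$. The factor in \eqref{eq:rec} is at least $2$.

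\emph{Pattern B.} Put
\[
q=\lceil\log_2(16/\epsilon)\rceil,\qquad N=qb,\qquad \Lambda=(\log N)/\epsilon,\qquad L=\Lambda N^2 .
\]
Take the distances $\Lambda N,\Lambda(N+1),\ldots,\Lambda(N^2-1)$. Their reciprocals have a sum in $[\epsilon,2\epsilon]$, and the middle sum in \eqref{eq:probe} is at most $3\epsilon$. The factor in \eqref{eq:rec} is at least $\epsilon/8$. Both patterns lie below $L-3$.

Start from the initial state, with the direction $t_0$ and the sign given by Lemma \ref{lem:bias} for $I=[\theta+\kappa/\epsilon,\theta+\kappa/\epsilon+3]$. A step replaces the current node by a child of least margin. A cycle consists of $q$ steps with pattern A followed by one with pattern B. Each cycle divides the margin by at least $2^q\epsilon/8\ge2$.

We now verify the hypotheses at each step. All separations are at least $\kappa/\epsilon-3$, which exceeds both $\kappa$ and $2/\eta$. A point of $S$ at distance $u$ from the current $t_0$ contributes at most $\min(1/u,2L/u^2)$ to the integral in \eqref{eq:probe}. There are four kinds of points.
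\begin{enumerate}
\item The point $\theta$ contributes at most $\epsilon$.
\item Suppose that a step with pattern A in the current cycle selected child $r$. The points it added contribute at most $\sum_{j<r}1/(R_r-R_j-3)\le2\epsilon$, because $t_0$ only moves to the right. There are at most $q$ such steps.
\item Among all points added by pattern B, the $j$th nearest is at distance at least $j\Lambda/2$. Together they contribute at most $C\Lambda^{-1}\log(L/\Lambda)\le C\epsilon$.
\item The $j$th most recent completed cycle added at most $N$ points by pattern A, all at distance at least $j\Lambda N$. Summing over $j$, they contribute at most $C\Lambda^{-1}\log N\le C\epsilon$.
\end{enumerate}
The total is at most $(2q+C)\epsilon$, with $C$ independent of $\epsilon$. This is below $\eta$ when $\epsilon$ is small enough.

With $\epsilon$ now fixed, $d\ge1$ cycles use at most $de^{C_2\kappa}$ sources, including those in unselected children. They also stay within an interval of length $de^{C_2\kappa}$, including all points $t_0+2L$. Here $C_2$ is absolute. Since $n\le m/2$, we can run $d=\lfloor ne^{-C_2\kappa}\rfloor$ cycles.

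The final margin is at least $z_\alpha$, so the initial margin is at least $2^dz_\alpha$. Extend the initial state once, at the initial direction and with the initial sign. Lemma \ref{lem:bias} and \eqref{eq:beta} give a signal with two sources and
\[
\calL_1(\bx)\ge c\,4^dz_\alpha^2/\kappa^2 .
\]
For $C$ sufficiently large and $n\ge e^{C\kappa}$, this is at least $\log(1/\alpha)\exp(ne^{-C\kappa})$.\qed

\section{Proof of Theorem \ref{thm:wide}a}\label{app:wide}

Let $q\ge0$ be the largest integer with $2^q+1\le n$. Consider the slots $\theta+[4l\kappa,(4l+1)\kappa]$ for $1\le l<2^{q+1}$. They lie within $8n\kappa\le m/2$ of $\theta$. Start from the initial state. In stage $j=0,\ldots,q$, we place one source in each of $\lceil2^{j-1}\rceil$ slots with $2^j\le l<2^{j+1}$, one at a time. The final order is $2^q+1\le n$. The sums in Lemma \ref{lem:bias} are always at most $C(\log n)/\kappa\le\eta$, provided that $C_0$ is large.

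Before each placement in stage $j$, at least $2^{j-1}$ of its slots are empty. They contain $M\ge2^j\kappa/24$ intervals of length $3$ with gaps of at least $3$. For each interval, Lemma \ref{lem:bias} gives a unit vector $\bnu\in N_S$. By \eqref{eq:proj} and $|D(t)|\le1/(2|t|)$, the inner products of these vectors have modulus at most $1/2$. By \eqref{eq:state} and Lemma \ref{lem:gauss}, one of them has $h_F(\bnu)\ge c\sqrt{\log(2^j\kappa/\alpha)}$.

We extend along that vector. This increases $\beta$ by at least $c(2^j\kappa)^{-1}\sqrt{\log(2^j\kappa/\alpha)}$. The final state therefore satisfies
\[
\beta\ge\frac c\kappa\sum_{j=0}^q\sqrt{\log(2^j\kappa/\alpha)}\ge\frac c\kappa(\log n)\sqrt{\log(n\kappa/\alpha)} .
\]
The result follows from \eqref{eq:beta}.\qed

\section{Proof of Theorems \ref{thm:log}b and \ref{thm:wide}b}\label{app:upper}

Let $(\bW,D_W)$ be $(\bW_H,D_H)$ or $(\bI,D)$, respectively. In both cases $D_W(0)=1$, $D_W'(0)=0$, $-D_W''(0)\ge c$, and the first three derivatives are bounded. The diagonal weights $W_l$ are at least $1$ on the central half of the array. Hence, for $|t|\le m/2$,
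\[
1-D_W(t)^2=\frac1{m^2}\sum_{l,l'}W_lW_{l'}\Big(1-\cos\frac{2\pi(l-l')t}{m}\Big)\ge c\min(1,t^2).
\]
Fix $\bx\in\calC$. For any $t$, sum $\max_{r\le3}|D_W^{(r)}(t-t_j)|$ over all sources except a nearest one. By \eqref{eq:decay}, the sum is at most $\zeta$, where $\zeta=C/\kappa^3$ in the first case and $\zeta=C(\log n)/\kappa$ in the second. Our assumptions make $\zeta$ as small as required.

Define $\bu\in T_{\bx}$ by requiring that $\bW\bu$ have inner products $1,0,0$ with each triple in \eqref{eq:basis}. The $\bW$-Gram matrix of this basis has diagonal blocks $\operatorname{diag}(1,1,-D_W''(0))$ and off-diagonal absolute row sums $O(\zeta)$. Thus all coefficients of $\bu-\sum_j\gamma_j\ba(t_j)$ are $O(\zeta)$, and $\|\bg_j\|^2\le2\pi_j(\bc_j)\le C$. Where $t_j$ is a nearest source, we have
\[
\ba^H(t)\bW\bu=\gamma_jD_W(t-t_j)+O(\zeta),
\]
and the same holds for the first two derivatives.

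Let $\bm\Pi$ be the $\bW$-orthogonal projector onto $T_{\bx}$, and put
\[
\bv=\lambda\bW\bu+\bW(\bI-\bm\Pi)\bw,\qquad V(t)=\ba^H(t)\bv .
\]
Then $V(t_j)=\lambda\gamma_j$ and $(|V|^2)'(t_j)=0$. The operator $\bW(\bI-\bm\Pi)$ has norm at most $2$. Apply a union bound on a grid of $8m$ points, followed by Bernstein's inequality. With probability at least $1-\alpha$, the noise term of $V$ and its first two derivatives are uniformly at most $C\sqrt{\log(m/\alpha)}$. On this event, for large $C_*$, we have $(|V|^2)''(t_j)<0$ and $|V(t)|<\lambda$ off the support.

Fix such a $\bw$. Consider the stationarity equations of
\[
\tfrac12\ip{\by-\tilde\bx}{\bW(\by-\tilde\bx)}+\sigma\lambda\sum_j|\tilde s_j|,\qquad \tilde\bx=\sum_{j=1}^k\tilde s_j\ba(\tilde t_j),
\]
in the parameters $(\tilde s_j,\tilde t_j)$. At $\sigma=0$ and the true parameters, their Jacobian is a nonsingular Gram matrix. The implicit function theorem gives a smooth solution for small $\sigma$. Differentiation shows that $\bv_\sigma=\bW(\by-\tilde\bx)/\sigma\to\bv$.

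The function $\ba^H(t)\bv_\sigma$ equals $\lambda\tilde s_j/|\tilde s_j|$ at $\tilde t_j$, and its modulus is stationary there. By convergence in $C^2$, its modulus is at most $\lambda$ everywhere for small $\sigma$. Hence $\bv_\sigma\in\partial f(\tilde\bx)$ and $\hx=\tilde\bx$. This proves admissibility.

Taking $\bw=0$ shows that $\lambda\bW\bu\in\partial f(\bx)$ and $f(\bx)=\lambda\sum_j|s_j|$. For any subgradient $\bv$ at $\bx$, the function $\ba^H(t)\bv$ is then bounded by $\lambda$ and equals $\lambda\gamma_j$ at $t_j$. This fixes its inner products with \eqref{eq:basis}, so $\bx$ is regular. Finally,
\[
\ip{\lambda\bW\bu}{\bc_j}=\lambda\pi_j(\bu)=O(\lambda\zeta).
\]
Lemma \ref{lem:lin}c gives $\calL\le C(1+\lambda^2\zeta^2)$ for the tapered LASSO. Lemma \ref{lem:lin}b gives $\calL\le C\lambda^2\zeta^2$ for the ordinary LASSO.\qed

\end{document}
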